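# Do Constraints Repel? A Sharp Threshold for the Long-Run Safety of Entropy-Regularized Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization rewards a safe agent for keeping many viable actions, and it has been observed to push trajectories away from constraints. We ask whether this effect lasts. We consider nonlinear systems whose viability kernel has a regular edge with one unstable direction, such as the torque-limited pendulum, and find a sharp threshold. Suppose there is one saturated actuator, the discount factor is $\gamma$, and the best action multiplies a small safety margin by $\lambda$. If $\ln\lambda>1-\gamma$, the optimal policy avoids the edge, with a power law whose exponent we compute. If $\ln\lambda<1-\gamma$, it converges to the edge almost surely, at every temperature and for every Lipschitz reward, including zero. When the constraints are replaced with a failure penalty $p$, the expected lifetime has order $\ln p$ below the threshold, $\ln^2p$ at it, and an explicit power of $p$ above it. The mode of the policy, in contrast, is safe forever under small adversarial action noise in all three regimes, and a finite penalty suffices for this.

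## 1 Introduction

A safe agent close to the edge of its viability kernel has few actions to choose from, and so collects little entropy. Massiani, von Rohr, Haverbeck and Trimpe [1] use this observation to interpret the temperature of entropy-regularized reinforcement learning (RL) as a robustness parameter. Their experiments show constraints repelling optimal trajectories. They hypothesize that these trajectories remain, with high probability, in a smaller subset of the kernel.

There is a competing effect. Moving away from the edge requires committing to a narrow range of actions, which also costs entropy. This cost is immediate, while the benefit is discounted. An agent may therefore spend its safety margin on randomness faster than the dynamics can restore it. We determine exactly when this happens.

**Contributions.** For systems with a regular edge (Assumption 1):

1. We prove that the constrained soft value is a logarithmic barrier, and that the optimal policy has a universal limit at the edge.
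2. We give the exact threshold between repulsion and almost sure collapse onto the edge. It involves neither the temperature nor the reward.
3. We determine the expected lifetime of the penalized policy up to constant factors, in all three regimes and for two ways of charging the penalty.
4. We prove that the mode is robustly safe on both sides of the threshold.

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 states the results. Section 6 applies them to linear systems and to the pendulum of [1]. The proofs are in the appendices.

## 2 Related work

**Viability and entropy.** The closest work is [1]. For finite state and action spaces, it shows that cumulative entropy increases with the temperature and that penalized policies converge to the constrained one. Its evidence for repulsion and robustness is empirical. Measuring robustness by the amount of viable actions comes from [3]. Ramírez-Ruiz et al. [4] observe that agents maximizing discounted path entropy avoid absorbing states, and Eysenbach and Levine [5] prove robustness of the return. None of these works determines the long-run distance to the edge.

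**Failure penalties.** Without entropy, a finite penalty is exact if the time to failure from unviable states is bounded [2]. With entropy and finite spaces, the proof of [1, Theorem 2] bounds the probability of an unviable action by $Ce^{-cp}$, so the lifetime is at least exponential in $p$. In our systems the time to failure is unbounded, and a penalty on the failure set never gives an exponential lifetime.

**Discounting and stability.** Discounted optimal controllers can be destabilizing unless $\gamma$ is close to one [6], and discounting can make it optimal to exhaust a renewable resource [7]. Our mechanism resembles optimal saving with logarithmic utility [8]. There, wealth with gross return $\lambda$ vanishes exactly when $\gamma\lambda<1$. Our threshold is strictly smaller, and here it is the term meant to promote safety that exhausts the margin.

**Markov chains near a boundary.** Deciding persistence by the sign of a logarithmic growth rate is standard in stochastic ecology. Benaïm and Schreiber [9] do so for given chains with bounded logarithmic increments, and obtain power-law upper bounds with an unspecified exponent. Exact exponents come from Cramér's equation, as in [10] and in the theory of asymptotically homogeneous chains [11]. Our Lemma 3 uses the Lyapunov technique of this literature. The new steps are to identify the chain from the Bellman equation and to control it uniformly in the penalty.

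## 3 Preliminaries

### 3.1 Entropy-regularized RL

The state space $\mathcal X$ is a compact metric space. The action space $\mathcal A\subset\mathbb R^m$ is compact and convex with nonempty interior, and its Lebesgue measure is normalized to $\operatorname{vol}\mathcal A=1$. The dynamics $f:\mathcal X\times\mathcal A\to\mathcal X$ and the reward $r$ are Lipschitz. We write $x'=f(x,a)$, and $X_t,A_t$ for the state and action at time $t$. For $\gamma\in(0,1)$ and a temperature $\alpha>0$, the objective is

$$
\mathbb E\sum_{t\ge0}\gamma^t\big[r(X_t,A_t)+\alpha\mathcal H(\pi(\cdot\mid X_t))\big],\tag{1}
$$

where $\mathcal H$ is differential entropy, equal to $-\infty$ for laws without a density.

### 3.2 Viability

The failure set $\mathcal X_{\rm C}$ is open. The viability kernel $\mathcal X_{\rm V}$ consists of the states from which some action sequence avoids $\mathcal X_{\rm C}$ at all times $t\ge0$. A policy is *safe* if it almost surely keeps the state in $\mathcal X_{\rm V}$.

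**Assumption 1 (Regular edge).** There are Lipschitz maps $h:\mathcal X\to[-1,1]$, $a_*:\mathcal X\to\mathcal A$ and $c_*:\mathcal X\to(0,\infty)$, and constants $\lambda>1$, $k\ge1$, $\beta\in(0,1]$ and $h_0,s_0>0$, with the following properties. Put $M(x)=h(f(x,a_*(x)))$ and $u(x,a)=M(x)-h(x')$. All $O(\cdot)$ terms are uniform.

- **(A1)** $\mathcal X_{\rm V}=\{h\ge0\}$ and $\mathcal X_{\rm C}\subset\{h<-h_0\}$.
- **(A2)** If $|h(x)|\le h_0$, then $M(x)=\lambda h(x)\big(1+O(|h(x)|^\beta)\big)$.
- **(A3)** If $|h(x)|\le h_0$, then $u(x,a)\ge0$ and $|a-a_*(x)|=O(u(x,a)^\beta)$. For $a$ uniform on $\mathcal A$, the variable $u(x,a)$ has on $(0,s_0]$ the density
$$c_*(x)\,s^{k-1}\big(1+O((s+|h(x)|)^\beta)\big).$$
- **(A4)** From every state with $h(x)>0$, some action gives $h(x')>0$ and some action sequence leaves $\mathcal X_{\rm V}$. On $\mathcal X_{\rm V}$, we have $\operatorname{vol}\{a:|h(x')|\le s\}=O(s)$.

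We call $h$ the *margin* and $\{h=0\}$ the *edge*, and we write $\mathcal X^\circ=\{h>0\}$. Near the edge, the recovery action $a_*$ multiplies the margin by about $\lambda$, and the viable actions have volume of order $h^k$. The typical example is an edge formed by the stable manifold of a saddle at which the actuators saturate. Then $\lambda$ is the unstable eigenvalue, and $k=1$ for a single actuator.

## 4 Problem formulation

Let $\pi^\star$ maximize (1) over safe policies.

**Question 1.** Does $\pi^\star$ keep away from the edge in the long run?

In the penalized problem all actions are allowed. The transition into a terminal set $\mathcal F$ costs $p$ and ends the episode. We consider the *failure penalty* $\mathcal F=\mathcal X_{\rm C}$, used in the benchmarks of [1]. We also consider the *exit penalty* $\mathcal F=\mathcal X\setminus\mathcal X_{\rm V}$, which is charged as early as possible but requires knowing the kernel.

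By the usual contraction argument, the optimal value off $\mathcal F$ is the bounded function $\alpha\ln Z_p$ given by

$$
Z_p(x)=\int_{\mathcal A}e^{r(x,a)/\alpha}Z_p(x')^\gamma\,da\quad(x\notin\mathcal F),\qquad Z_p^\gamma=e^{-p/\alpha}\ \text{ on }\mathcal F.\tag{2}
$$

The optimal policy is $\pi_p^\star(a\mid x)=e^{r(x,a)/\alpha}Z_p(x')^\gamma/Z_p(x)$. Its *lifetime* $\tau_p$ is the time at which it enters $\mathcal F$.

**Question 2.** How much lifetime does a penalty buy, for this policy and for its mode?

## 5 Theoretical results

With $\psi$ the digamma function, define

$$
N=\frac{k}{1-\gamma},\qquad \nu=\gamma N+1,\qquad \ln\lambda_c=\psi(N+1)-\psi(\gamma N+1).\tag{3}
$$

For $k=1$, this gives $\ln\lambda_c=1-\gamma$. In general $e^{1-\gamma}\le\lambda_c<1/\gamma$, because $\psi'$ decreases, $\psi(N+1)-\psi(N)=1/N$, and $\psi'(s+1)<1/s$.

Let $B$ have the law $\mathrm{Beta}(\nu,k)$, so that $\mathbb E[-\ln B]=\ln\lambda_c$. The function $J(s)=\mathbb E(\lambda B)^{-s}$ is strictly convex on $(-\infty,\nu)$ and diverges at $\nu$. If $\lambda>\lambda_c$, then $J'(0)<0$, so $J(\kappa)=1$ has a unique root $\kappa\in(0,\nu)$. Explicitly,

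$$
\lambda^\kappa=\frac{\Gamma(\nu-\kappa)\,\Gamma(N+1)}{\Gamma(\nu)\,\Gamma(N+1-\kappa)}.\tag{4}
$$

Assumption 1 is in force throughout this section. The proofs are in Appendix B.

### 5.1 Repulsion and collapse

**Explanation.** The following heuristic motivates (3). Suppose the exponentiated value behaves like $h^N$. One Bellman step integrates $h(x')^{\gamma N}$ over a volume of order $h^k$, which forces $N=\gamma N+k$. The optimal policy then keeps a random fraction $B$ of the best available margin $\lambda h$. The reward drops out, since it is nearly constant over the few viable actions. The logarithm of the margin thus resembles a random walk with drift $\ln(\lambda/\lambda_c)$.

**Theorem 1.** *On $\mathcal X^\circ$, the optimal value over safe policies is $\alpha\ln Z$, where*

$$\ln Z=N\ln h+\varphi+O(h^\delta)$$

*for a Hölder function $\varphi$ on $\mathcal X$ and some $\delta>0$. With $Z=0$ off $\mathcal X^\circ$, the optimal policy is $\pi^\star(a\mid x)=e^{r(x,a)/\alpha}Z(x')^\gamma/Z(x)$. Its entropy is $k\ln h(x)+O(1)$. Under it, $h(x')/h(x)$ converges in law to $\lambda B$ as $h(x)\to0$.*

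The value is therefore an infinite barrier at the edge. The next theorem shows when this barrier holds. Let

$$\mathcal O_n(\eta)=\frac1n\sum_{t<n}\mathbb P[h(X_t)<\eta]$$

be the expected fraction of time spent at margins below $\eta$.

**Theorem 2.** *Follow $\pi^\star$ from any $x\in\mathcal X^\circ$.*

1. *If $\lambda<\lambda_c$, then almost surely $\frac1t\ln h(X_t)\to\ln(\lambda/\lambda_c)<0$.*
2. *If $\lambda=\lambda_c$, then almost surely $h(X_t)$ does not converge to $0$, but $\mathcal O_n(\eta)=1-O(n^{-1/2})$ for each $\eta>0$.*
3. *If $\lambda>\lambda_c$, there are $c,C>0$ such that, for all small $\eta$,*
$$c\,\eta^\kappa\le\liminf_n\mathcal O_n(\eta)\le\sup_n\mathcal O_n(\eta)\le C\eta^\kappa.$$

Case 3 is a sharp, time-averaged form of the confinement hypothesized in [1]. In cases 1 and 2 there is no such confinement.

In case 1, the volume of viable actions decays exponentially and the entropy tends to $-\infty$ linearly in time. This includes $r=0$, which gives the most robust policy in the cumulative-entropy order of [1]. No fixed temperature prevents it.

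### 5.2 Lifetime under penalties

**Theorem 3.** *Fix $x\in\mathcal X^\circ$. As $p\to\infty$, the expected lifetime $\mathbb E\tau_p$ is bounded above and below by positive constants times the following quantities.*

| | $\lambda<\lambda_c$ | $\lambda=\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|---|
| Failure penalty | $\ln p$ | $\ln^2p$ | $p^{\kappa\ln\lambda/\ln(1/\gamma)}$ |
| Exit penalty | $p$ | $p^2$ | $\exp\big(\kappa p/(\alpha N)\big)$ |

*Sketch of proof.* The penalty reproduces the barrier down to the margin

$$
\ell_p=(\alpha/p)^{\ln\lambda/\ln(1/\gamma)}\ \text{ (failure)},\qquad \ell_p=e^{-p/(\alpha N)}\ \text{ (exit)}.\tag{5}
$$

Below this margin, the policy leaves the kernel with probability bounded away from zero. Above it, we control the likelihood ratio between $\pi_p^\star$ and $\pi^\star$ along entire trajectories. The lifetime is then comparable to the time that $\pi^\star$ needs to reach the margin $\ell_p$. ∎

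Below the threshold, an expected lifetime of $T$ steps thus requires a failure penalty exponential in $T$. For $k=1$, the exponent $\zeta=\kappa/N$ above the threshold is the positive root of $1-\zeta=\lambda^{-\zeta/(1-\gamma)}$.

### 5.3 Robust safety of the mode

Call an action *modal* at $x$ if its density is at least $\lambda^{-\gamma N/2}$ times the supremum of the density at $x$. Modal actions exist, and every maximizer is modal.

**Theorem 4.** *There are $c,\eta_0>0$ such that the following holds for all $\eta\in(0,\eta_0]$, both for $\pi^\star$ and for $\pi_p^\star$ with $\ell_p\le c\eta$. If $h(x)\ge\eta$, the action $a$ is modal at $x$, and $\tilde a\in\mathcal A$ satisfies $|\tilde a-a|\le c\eta$, then $h(f(x,\tilde a))\ge\eta$.*

The set $\{h\ge\eta\}$ is therefore invariant under the mode, for arbitrary action noise of size $c\eta$. For these systems, this supplies the noise model sought in the conclusion of [1].

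**Conclusion on the questions.** The constrained policy keeps away from the edge exactly when $\lambda>\lambda_c$, and the same threshold decides how much a penalty buys. Below it, the mode and the sampled policy behave in opposite ways. With a large failure penalty, the mode survives forever under small noise, while the sampled policy fails after about $\ln p$ steps.

## 6 Examples

### 6.1 Linear systems with one unstable mode

Consider $y'=\lambda y+b^\top a$ with $b\ne0$, together with any number of stable linear modes confined to a compact invariant set. The reward may depend on all coordinates. Let $\mathcal A$ be the cube $[-1,1]^m$ or the unit ball, and put $\bar y=\max_a b^\top a/(\lambda-1)$. Take $\mathcal X_{\rm C}=\{|y|>y_{\rm C}\}$ with $y_{\rm C}>\bar y$, and clip $y$ at $\pm(y_{\rm C}+1)$.

Up to scaling, the margin is $h=\bar y-|y|$. Near the edge, $M=\lambda h$ and $u=|b^\top(a-a_*)|$. Assumption 1 holds with $k=m$ for the cube when all $b_i\ne0$, and with $k=(m+1)/2$ for the ball. For the cube,

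$$\ln\lambda_c=\sum_{j=0}^{m-1}\frac{1-\gamma}{m-j(1-\gamma)}.$$

### 6.2 Pendulum

The pendulum of [1] starts upright at rest, fails when $|\theta|>\pi/2$, and follows

$$
\omega'=\omega+\Delta(15\sin\theta+3a),\qquad\theta'=\theta+\Delta\omega',\qquad a\in[-2,2],\tag{6}
$$

with $\omega'$ clipped to $[-8,8]$ and $\Delta=0.05$. Appendix A verifies Assumption 1 for every $\Delta\in(0,0.05]$, with $k=1$ and

$$\lambda+\lambda^{-1}=2+\Delta^2\sqrt{189}.$$

Evaluating the formulas gives the following, with rounded numbers.

| $\Delta$ | $\gamma$ | $\ln\lambda$ | Constrained policy | Lifetime with failure penalty |
|---|---|---|---|---|
| 0.05 | 0.99 | 0.185 | repelled | $p^{1842}$ |
| 0.05 | 0.9 | 0.185 | repelled | $p^{13.2}$ |
| 0.05 | 0.8 | 0.185 | collapses | $\ln p$ |
| 0.002 | 0.99 | 0.0074 | collapses | $\ln p$ |

The first row is the setting of [1], which lies well inside the repelling regime. The threshold is crossed by lowering $\gamma$ below about $0.815$. It is also crossed by keeping $\gamma=0.99$ and raising the control frequency above about $371$ Hz.

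## 7 Conclusion

Whether entropy regularization preserves viable actions in the long run depends on the discount factor, the recovery rate $\lambda$ and the exponent $k$. The temperature and the reward affect only constants. In particular, $\gamma\lambda\ge1$ always ensures repulsion.

The results have three limitations. They concern exact optimal policies rather than a Gaussian policy class. Their constants may be large, so collapse need not be visible in short episodes. Finally, Assumption 1 excludes corners at which several unstable modes saturate together, and the threshold there remains open.

## A The pendulum has a regular edge

**State space.** Let $\theta_*=\arcsin(2/5)$. Clip $\theta'$ to $[-2,2]$, which changes only failure states, and set

$$\mathcal X=\{|\theta|\le2,\ |\omega|\le8\}\cap\big(\{|\theta|\le\theta_*\}\cup\{\theta\omega\ge0\}\big).$$

A trajectory leaves the strip $|\theta|\le\theta_*$ with outward velocity. Outside the strip, gravity exceeds the maximal torque. Hence $\mathcal X$ is invariant, and a state is viable exactly when it can stay in the strip.

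In the strip, the acceleration is at most $12$ in magnitude. A trajectory that stays there and has $|\omega|\ge7$ would keep a speed of at least $3.4$ for $0.25$ seconds. This is impossible, since $2\theta_*<0.85$. So neither the kernel nor the dynamics near it change if we remove the clipping and replace $15\sin\theta$ by a smooth odd function $G$ that agrees with it on $[-1,1]$ and has $G'>0$. We make this change. The dynamics on $\mathbb R^2$ are now increasing in $(\theta,\omega,a)$.

**The kernel.** The map $g=f(\cdot,-2)$ is a diffeomorphism with Jacobian

$$\begin{pmatrix}1+\Delta^2G'&\Delta\\ \Delta G'&1\end{pmatrix}.$$

It has a saddle at $(\theta_*,0)$, where $G'=\sqrt{189}$ and the eigenvalues are $\lambda^{\pm1}$. The Jacobian never shrinks a nonnegative vector, so the stable manifold is a smooth graph $\omega=S(\theta)$ with $S'<0$. Backward iteration acts on it by $\theta\mapsto\theta-\Delta S(\theta)$. These steps move away from $\theta_*$ with growing length, so $S$ is defined on all of $\mathbb R$.

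Put $h_+(\theta,\omega)=S(\theta)-\omega$ and $h_-(x)=h_+(-x)$. The action $-2$ preserves the sign of $h_+$, and the action $2$ preserves that of $h_-$.

The sum $h_++h_-=S(\theta)+S(-\theta)$ is positive at $\theta=0$. If it vanished somewhere, one state would converge to angle $\theta_*$ under $a=-2$ and to angle $-\theta_*$ under $a=2$, contradicting monotonicity. So the sum is positive everywhere.

If $h_\pm(x)\ge0$, the two closed sets $\{a:h_\pm(x')\ge0\}$ are therefore nonempty and cover $[-2,2]$, so they intersect. The same argument works with strict inequalities and open sets. A state outside the strip with outward or zero velocity has $\min h_\pm<0$. It follows that all states of $\mathcal X$ with $h_\pm\ge0$ are viable.

Conversely, suppose $h_+(x)<0$. Under any actions, the velocity exceeds that of the $g$-orbit of $(\theta,S(\theta))$ by at least $|h_+(x)|$ forever, so $\theta\to\infty$. Hence $\mathcal X_{\rm V}=\mathcal X\cap\{h_\pm\ge0\}$. The same comparison shows that $a\equiv-2$ sends every state with $h_+>0$ to $\theta=-\infty$.

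**The margin.** Write $h_+\circ g=\mu h_+$, where $\mu$ is smooth, positive, and equal to $\lambda$ at the saddle. Since $g$ contracts the stable manifold geometrically on compact sets, the product

$$\chi(\theta)=\prod_{t\ge0}\frac{\mu\big(g^t(\theta,S(\theta))\big)}{\lambda}$$

is positive and locally Lipschitz. Put $H(x)=\chi(\theta)h_+(x)$. The ratio $(H\circ g)/H$ is locally Lipschitz and equals $\lambda$ on the stable manifold. Hence $H\circ g=\lambda H(1+O(|H|))$.

Let $h$ be a small positive multiple of $\min(H(x),H(-x))$. Let $a_*$ be Lipschitz and equal to $\mp2$ near $\{h_\pm=0\}$. Then (A1), (A2) and the first part of (A4) hold. The rest of (A4) follows from

$$\partial_ah_+(x')=3\Delta\big(\Delta S'(\theta')-1\big)\le-3\Delta$$

and symmetry.

For (A3), take $x$ near the edge $h_+=0$. For small $a+2$, we have almost everywhere $\partial_au=d(x)+O(|h(x)|+a+2)$, with $d$ positive and Lipschitz. For the remaining actions, the last display bounds $u$ below by a positive constant. This gives (A3) with $k=\beta=1$. The other edge is symmetric. ∎

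## B Proofs

We abbreviate $h=h(x)$ and $h'=h(x')$. Constants $c,C>0$ may change from line to line. They depend only on the system, $r$, $\alpha$ and $\gamma$, unless a subscript says otherwise. After shrinking $s_0$ and then $h_0$, we may assume that the relative error in (A3) is at most $1/2$, and that for $|h|\le h_0$ the number $M$ has the sign of $h$ and satisfies $\sqrt\lambda\,|h|\le|M|\le s_0/2$.

**Lemma 1.**

- (a) *There is $\Lambda>1$ such that $|\max_ah'|\le\Lambda|h|$ on $\mathcal X$.*
- (b) *For $s>0$, the volume of $\{a:|h'|\le s\}$ is at most $C(|h|+s)^k$ on $\mathcal X$, and at most $Cs(h+s)^{k-1}$ on $\mathcal X_{\rm V}$.*
- (c) *On $\mathcal X^\circ$, $\operatorname{vol}\{a:h'\ge ch\}\ge ch^k$.*

*Proof.* For $|h|\le h_0$ and $s\le s_0/2$, use $h'=M-u$ with (A2) and (A3). In the other cases, (a) and (b) are trivial or follow from (A4). For (c) with $h\ge h_0$, the function $\max_ah'$ is continuous and positive on a compact set. The claim follows because $h'$ is Lipschitz in $a$, and balls of fixed radius centered in $\mathcal A$ meet $\mathcal A$ in a volume bounded below. ∎

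### B.1 Proof of Theorem 1

**The Bellman equation.** Let $g(x)=f(x,a_*(x))$ and, with $\mathrm B$ the beta function,

$$b(x)=\frac{r(x,a_*(x))}{\alpha}+\ln\big(c_*(x)\lambda^N\mathrm B(\nu,k)\big),\qquad\varphi=\sum_{t\ge0}\gamma^t\,b\circ g^t.$$

Then $\varphi=b+\gamma\,\varphi\circ g$. Since $b$ is bounded and Lipschitz, $\varphi$ is Hölder with any exponent $\varepsilon\le1$ such that $\gamma\operatorname{Lip}(g)^\varepsilon<1$. On $\mathcal X^\circ$, define

$$W=N\ln h+\varphi,\qquad(\mathcal TU)(x)=\ln\int_{\{h'>0\}}e^{r(x,a)/\alpha+\gamma U(x')}\,da.$$

If $h\le h_0$, all actions in this integral lie within $O(h^\beta)$ of $a_*(x)$. So, for a small $\delta\in(0,\beta]$,

$$\mathcal TW(x)=\frac{r(x,a_*(x))}\alpha+\gamma\varphi(g(x))+\ln\int_0^M(M-s)^{\gamma N}c_*(x)s^{k-1}ds+O(h^\delta).$$

The integral equals $c_*(x)M^N\mathrm B(\nu,k)$, so (A2) gives $\mathcal TW=W+O(h^\delta)$. For $h\ge h_0$, both $W$ and $\mathcal TW$ are bounded, the latter by Lemma 1(c). Hence $|\mathcal TW-W|\le C_0h^\delta$ on $\mathcal X^\circ$.

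Decrease $\delta$ so that $\gamma\Lambda^\delta<1$. The operator $\mathcal T$ is a $\gamma$-contraction on the Borel functions at bounded distance from $W$. By Lemma 1(a), it preserves the closed set

$$\big\{U:|U-W|\le C_0h^\delta/(1-\gamma\Lambda^\delta)\big\}.$$

Its fixed point, which we call $\ln Z$, thus has the stated expansion. In particular $ch^N\le Z\le Ch^N$, and the formula in the theorem defines a safe policy $\pi^\star$. We denote its law by $\mathbb P_x$, and set

$$Y_t=-\ln h(X_t)\ge0,\qquad T_y=\inf\{t\ge0:Y_t>y\},\qquad\xi=Y_1-Y_0,\qquad\xi_\infty=-\ln(\lambda B).$$

**Lemma 2.**

- (a) *From every $x\in\mathcal X^\circ$, $\xi\ge-\ln\Lambda$ and $\mathbb P_x[\xi>z]\le Ce^{-\nu z}$ for $z\ge0$.*
- (b) *If $Y_0$ is large enough, then $\mathbb P_x[\xi>z]\ge ce^{-\nu z}$ for $z\ge0$. Moreover, $\mathbb E_xF(\xi)=\mathbb EF(\xi_\infty)+O(e^{-\delta Y_0})$ for $F(z)=z$, $z^2$, or $e^{sz}$ with fixed $s<\nu$.*
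- (c) *For each $y$ there are $n_y$ and $c_y>0$ such that $\mathbb P_x[T_y\le n_y]\ge c_y$ on $\mathcal X^\circ$. Hence $\sup_x\mathbb E_xT_y<\infty$.*

*Proof.* (a) By Lemma 1, $h'\le\Lambda h$, and for $s\le h$,

$$\mathbb P_x[h'<s]\le Cs^{\gamma N}\cdot sh^{k-1}/h^N=C(s/h)^\nu.$$

(b) For small $h$, the action density is proportional to $(h')^{\gamma N}(1+O(h^\delta))$. By (A3), the density of $B'=h'/M$ is that of $B$ times $1+O(h^\delta)$. By (A2), $\xi=-\ln(\lambda B')+O(h^\beta)$. Both claims follow.

(c) Follow an action sequence that leaves the kernel, and stop just before the margin first becomes nonpositive. At that state, one action gives $h'\le0$ and another gives $h'>0$. Since $\mathcal A$ is connected, some action gives $0<h'<e^{-y}$. For nearby initial states and actions, the last inequality persists and all margins stay bounded below, so the density of $\pi^\star$ is bounded below. Cover the compact set $\{h\ge e^{-y}\}$ by finitely many such neighborhoods. ∎

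The proof of (b) gives the limit law in Theorem 1. By (a), the entropy of $\pi^\star$ is

$$\ln Z(x)-\gamma\,\mathbb E_x\ln Z(X_1)+O(1)=k\ln h+O(1).$$

**Optimality.** By Lemma 1, a safe policy has entropy at most $k\ln h+C$ at $x$. If its objective is finite, then $\sum_t\gamma^t\mathbb E|\ln h(X_t)|<\infty$, and so $\gamma^t\mathbb E\ln Z(X_t)\to0$. For $\pi^\star$, this holds by Lemma 2(a). Gibbs' inequality gives

$$\mathbb E_{a\sim\pi(\cdot\mid x)}\big[r(x,a)/\alpha+\gamma\ln Z(x')\big]+\mathcal H(\pi(\cdot\mid x))\le\ln Z(x),$$

with equality only for $\pi^\star(\cdot\mid x)$. Summing along trajectories shows that the optimal value is $\alpha\ln Z$ and that $\pi^\star$ is the almost surely unique optimizer. ∎

### B.2 Proof of Theorem 2

Let $v=\mathbb E\xi_\infty=\ln(\lambda_c/\lambda)$. Define $\Phi(L)$ as $L$, $L^2$ or $e^{\kappa L}$ when $v>0$, $v=0$ or $v<0$, respectively.

**Lemma 3.**

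- (a) *For large $L$, $\sup_x\mathbb E_xT_L\le C\Phi(L)$.*
- (b) *If $v\ge0$, then for fixed $x$ and large $L$, $\mathbb P_x[T_L\le c\Phi(L)]\le1/2$.*
- (c) *If $v<0$, then $\mathcal O_n(\eta)\le C_x\eta^\kappa$ for all $n\ge1$ and $\eta>0$.*

*Proof.* The *drift* of a function $F$ is $\mathbb E_xF(Y_1)-F(Y_0)$. All drift claims below follow from Lemma 2(b) and $\mathbb Ee^{s\xi_\infty}=J(s)$. They hold for $Y_0>y_0$, where we first fix a small $\varepsilon\in(0,\delta)$ and then a large $y_0$.

Let $R=\inf\{t:Y_t\le y_0\}$ and $S=R\wedge T_L$. For $y_0<Y_0\le L$, put $q=\mathbb P_x[T_L<R]$. By the two tail bounds in Lemma 2, conditionally on $T_L=t<R$, the overshoot $Y_t-L$ exceeds $z$ with probability at most $Ce^{-\nu z}$. This justifies the optional stopping below.

*Case $v>0$.* Here $J(-\varepsilon)<1$, so $e^{-\varepsilon y}$ has negative drift. Hence

$$\mathbb P_x[R=\infty]\ge1-e^{-\varepsilon}\quad\text{if }Y_0\ge y_0+1.\tag{7}$$

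The drift of $y$ is at least $v/2$, so $\mathbb E_xS\le CL$. By (7), $q\ge c$ if $Y_0\ge y_0+1$.

*Case $v=0$.* The drift of $y^2$ lies between two positive constants, so $\mathbb E_xS\le C(1+qL^2)$. Since $J(-\varepsilon)>1$, the increasing functions $F_\pm(y)=y\pm e^{-\varepsilon y}$ have positive and negative drift, respectively. Stopping $F_-$ gives $q\le CY_0/L$, and therefore $\mathbb E_xS\le CY_0L$. Stopping $F_+$ gives

$$F_+(Y_0)\le F_+(y_0)+q(L+C).$$

So $q\ge c/L$ if $Y_0\ge y_0+1$.

*Case $v<0$.* The drift of $y$ is at most $v/2$, so $\mathbb E_xS\le CY_0$. Since $J(\kappa)=1$ and $J(\kappa-\varepsilon)<1$, the increasing functions $G_\pm(y)=e^{\kappa y}\pm e^{(\kappa-\varepsilon)y}$ have negative and positive drift, respectively. Stopping $G_-$ and using $\kappa<\nu$ gives

$$G_-(Y_0)\le G_-(y_0)+Cqe^{\kappa L}.$$

So $q\ge ce^{-\kappa L}$ if $Y_0\ge y_0+1$.

(a) Cut the trajectory into cycles. A cycle starts with $Y\le y_0$, waits until $Y>y_0+1$, and then runs until $Y\notin(y_0,L]$. By Lemma 2(a,c), the waiting time and the value of $Y$ at its end have bounded means. In the three cases, a cycle thus has mean length at most $CL$, $CL$ and $C$. It ends above $L$ with probability at least $c$, $c/L$ and $ce^{-\kappa L}$. These bounds are uniform in the starting state. The excursion before the first cycle has mean length at most $C\Phi(L)$, and (a) follows.

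(b) By Lemma 2(a), the drift of $y$ is bounded on all of $\mathcal X^\circ$. If $v=0$, so is that of $y^2$. Hence $\mathbb P_x[T_L\le n]$ is at most $(Y_0+Cn)/L$, and at most $(Y_0^2+Cn)/L^2$ if $v=0$.

(c) For $y\ge y_0$, let $V_y(x)=\mathbb E_x\sum_{t<R}\mathbf 1\{Y_t>y\}$. Since $J(\kappa/2)<1$, we have $\mathbb E_x[e^{\kappa Y_t/2};\,t<R]\le(1-c)^te^{\kappa Y_0/2}$. For $Y_0>y$, this gives

$$V_y(x)\le Ce^{\kappa(Y_0-y)/2}\le Ce^{\kappa(Y_0-y)}.$$

For $y_0<Y_0\le y$, apply this at time $T_y$ and stop $G_+$. We obtain $V_y(x)\le Ce^{\kappa(Y_0-y)}$ for all $x$. Decomposing at the last visit to $[0,y_0]$ and using Lemma 2(a),

$$\sum_{t<n}\mathbb P_x[Y_t>y]\le V_y(x)+\sum_{t<n}\mathbb E_x\big[V_y(X_{t+1});\,Y_t\le y_0\big]\le C_x\,n\,e^{-\kappa y}.$$

For $y<y_0$, the final bound is trivial. ∎

*Proof of Theorem 2.* **Case 1.** By (7), Lemma 2(c) and the strong Markov property, almost surely $Y_t>y_0$ for all large $t$. The process $Y_t$ minus its accumulated drift is a martingale whose increments have bounded variance, so it is $o(t)$ almost surely. Therefore $\liminf Y_t/t\ge v/2$. The drift then converges to $v$, and $Y_t/t\to v$.

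**Case 2.** Letting $L\to\infty$ in $q\le CY_0/L$ shows that $R<\infty$ almost surely. So $Y_t\le y_0$ infinitely often.

Fix $y_1\ge y_0$ and let $F=\max(F_+-F_+(y_1),0)$. Then $F(Y_t)$ is a nonnegative submartingale. Put $j=n_{y_1+1}$. By Lemma 2(c) and optional stopping, $\mathbb E_xF(Y_j)\ge c_{y_1}$ whenever $Y_0\le y_1$. Hence

$$c_{y_1}\sum_{t<n}\mathbb P_x[Y_t\le y_1]\le\sum_{t<n}\mathbb E_x\big[F(Y_{t+j})-F(Y_t)\big]\le j\,\mathbb E_xF(Y_{n+j}).$$

The right-hand side is $O(\sqrt n)$, because $\mathbb E_xY_n^2\le Y_0^2+Cn$.

**Case 3.** The upper bound is Lemma 3(c). By Lemma 3(a) and Markov's inequality, each block of $\lceil C\eta^{-\kappa}\rceil$ steps contains a visit to $\{h<\eta\}$ with probability at least $1/2$. This gives the lower bound. ∎

### B.3 Proof of Theorem 3

Let $\ell=\ell_p$ be as in (5), put $L=\ln(1/\ell)$, and take $p$ large.

**Lemma 4.** *For both penalties:*

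- (a) *$Z\le Z_p$ and $Z_p^\gamma\le C\max(h,\ell)^{\gamma N}$ on $\mathcal X$.*
- (b) *If $h\ge\ell$, then $\int_{\{h'<\ell\}}Z_p(x')^\gamma da\le C\ell^\nu h^{k-1}$.*
- (c) *From any nonterminal state with $h<\ell$, the policy $\pi_p^\star$ terminates within $CL$ steps with probability at least $c$.*

*Proof.* Call a function $\bar Z$ with positive infimum a *supersolution* if $\bar Z\ge Z_p$ on $\mathcal F$ and $\bar Z\ge\int e^{r/\alpha}\bar Z(x')^\gamma da$ elsewhere. Then $s=\sup Z_p/\bar Z$ is finite and satisfies $s\le\max(1,s^\gamma)$, so $Z_p\le\bar Z$. The same argument applied to $\sup Z/Z_p$ gives $Z\le Z_p$.

*Exit penalty.* Here $Z_p^\gamma=\ell^N$ on $\mathcal F$. Let $\bar Z=K(h+\ell)^N$ on $\mathcal X_{\rm V}$ and $\bar Z=Z_p$ on $\mathcal F$. By Lemma 1, the integral is at most $CK^\gamma(h+\ell)^N$ for $K\ge1$. So $\bar Z$ is a supersolution for a large $K$ independent of $p$, which gives (a).

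The integral in (b) is at most $C\ell^{\gamma N}\ell h^{k-1}+\ell^N$, and $N=\nu+k-1$ with $k\ge1$. For (c), the unviable actions have volume at least $1/2$ and weight at least $c\ell^N$, while $Z_p(x)\le C\ell^N$.

*Failure penalty.* Put $\sigma=\ln(1/\gamma)/\ln\lambda$ and $P=p/(\alpha\gamma)$. Then $P=\ell^{-\sigma}/\gamma$, and $Z_p=e^{-P}$ on $\mathcal X_{\rm C}$. We proceed in three steps.

*Step 1: time to failure.* Let $n(x)$ be the supremum over action sequences of the time to enter $\mathcal X_{\rm C}$. The sets $\{n>j\}$ are compact and decrease to $\mathcal X_{\rm V}$, so $n$ is bounded on $\{h\le-h_0\}$.

For $-h_0<h<0$, every action gives $|h'|\ge|M|$, with equality for $a_*$. In this region $|h|$ grows at least geometrically, so the relative errors in (A2) have bounded sum along any trajectory. Hence

$$n(x)=\log_\lambda(1/|h|)+O(1)\qquad(h<0).\tag{8}$$

Let $D=\gamma^{n}$ and $D'=D(x')$. Then $D=0$ on $\mathcal X_{\rm V}$, $D=1$ on $\mathcal X_{\rm C}$, and $\gamma D'\ge D$ off $\mathcal X_{\rm C}$. By (8), $PD$ is comparable to $(|h|/\ell)^\sigma$ on $\{h<0\}$.

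*Step 2: upper bound.* Put $w=|h|+\ell$ and $\bar Z=Kw^Ne^{-PD}$. By (A1), $\bar Z\ge Z_p$ on $\mathcal X_{\rm C}$ for large $K$. Elsewhere,

$$\frac{\int e^{r/\alpha}\bar Z(x')^\gamma da}{\bar Z(x)}\le\frac{CK^{\gamma-1}}{w^N}\int(|h'|+\ell)^{\gamma N}e^{-P(\gamma D'-D)}\,da.$$

Choose a constant $K_1\ge\Lambda$ so large that $|h'|>K_1w$ implies $h'<0$ and $D\le\gamma D'/2$. By Lemma 1(b), the region $|h'|\le K_1w$ contributes at most $Cw^N$ to the last integral. For $j\ge0$, the region $2^jK_1w<|h'|\le2^{j+1}K_1w$ contributes at most $C(2^jw)^N\exp(-c2^{j\sigma})$.

The sum is at most $Cw^N$, so $\bar Z$ is a supersolution for a large $K$ independent of $p$. This gives (a), and also

$$Z_p\le C\ell^N\exp\big(-c(|h|/\ell)^\sigma\big)\quad\text{on }\{h<\ell\}.\tag{9}$$

By (9) and Lemma 1(b), the integral in (b) is at most

$$C\ell^{\gamma N}\sum_{j\ge0}2^j\ell\,(h+2^j\ell)^{k-1}\exp(-c2^{j\sigma})\le C\ell^\nu h^{k-1}.$$

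*Step 3: lower bound.* We claim that $Z_p\ge c\ell^N$ when $|h|\le4\Lambda\ell$. Consider the policy that is uniform on $\{a:u\le\ell\}$ when $|h|\le h_0$, and uniform on $\mathcal A$ otherwise. Its entropy is always at least $k\ln\ell-C<0$, so its discounted entropy is at least $N\ln\ell-C$.

Define $d_0=4\Lambda\ell$ and $d_{t+1}=\lambda d_t(1+Cd_t^\beta)+\ell$. Until $d_t$ first exceeds $h_0$, we have $|h(X_t)|\le d_t$. Since $d_{t+1}\ge\lambda d_t$, the sums of $d_t^\beta$ and of $\ell/d_t$ up to that time are bounded, so $d_t\le C\lambda^t\ell$. Failure therefore takes at least $\log_\lambda(1/\ell)-C$ steps, and the discounted penalty is at most $Cp\ell^\sigma=C\alpha$. The optimal value $\alpha\ln Z_p$ is at least the value of this policy, which proves the claim.

We can now prove (c). If $h\le-\ell$, it follows from (8). If $|h|<\ell$, the actions with $2\Lambda\ell\le u\le3\Lambda\ell$ have volume at least $c\ell^k$ and give $-4\Lambda\ell\le h'\le-\ell$. By the claim and (9), their probability is at least $c\ell^k\ell^{\gamma N}/\ell^N=c$. Then (8) applies. ∎

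**Lemma 5.** *Let $\rho=Z_p/Z-1$ and $w_\ell=\min(1,(\ell/h)^\nu)$. There is $\varepsilon>0$, independent of $p$, such that on $\{h\ge\ell\}$,*

$$0\le\rho(x)\le C\sum_{j\ge0}\gamma^j\,\mathbb E_xw_\ell(X_j)\le C(\ell/h)^\varepsilon.$$

*Proof.* By Lemma 4(a), $0\le\rho\le C$ on $\{h\ge\ell\}$. Dividing (2) by $Z(x)$ and applying Lemma 4(b) gives

$$1+\rho(x)\le\mathbb E_x\big[(1+\rho(X_1))^\gamma;\,h(X_1)\ge\ell\big]+Cw_\ell(x).$$

Use $(1+\rho)^\gamma\le1+\gamma\rho$ and iterate to obtain the series. By Lemma 2(a), we can choose $\varepsilon\in(0,\nu)$ with $\gamma\sup_x\mathbb E_xe^{\varepsilon\xi}<1$. The last bound follows from $w_\ell\le(\ell/h)^\varepsilon$. ∎

*Proof of Theorem 3.* The table lists the orders of $\Phi(L)$, so it suffices to show that $\mathbb E\tau_p$ is comparable to $\Phi(L)$. Let $\mathbb P_x^p$ be the law under $\pi_p^\star$, and let $T$ be the first time that $h(X_t)<\ell$. Under $\mathbb P_x$, we have $T=T_L$. On $\{T>n\}$, the likelihood ratio of the first $n$ steps is

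$$\frac{d\mathbb P_x^p}{d\mathbb P_x}=\prod_{t<n}\frac{(1+\rho(X_{t+1}))^\gamma}{1+\rho(X_t)}.$$

Because $\rho\ge0$ and $\gamma<1$,

$$1-\sum_{t<n}\rho(X_t)\le\frac{d\mathbb P_x^p}{d\mathbb P_x}\le(1+\rho(X_n))^\gamma\le C.\tag{10}$$

*Upper bound.* By (10) and Lemma 3(a), $\mathbb E_x^pT\le C\Phi(L)$ uniformly in $x$. By Lemma 4(c), the episode ends by time $T+CL$ with probability at least $c$. If it does not, we repeat the argument. Thus $\mathbb E\tau_p\le C(\Phi(L)+L)\le C\Phi(L)$.

*Lower bound for $v\ge0$.* Take $n=\lfloor c\Phi(L/2)\rfloor$. By Lemma 3(b), $\mathbb P_x[T_{L/2}>n]\ge1/2$. On this event, Lemma 5 gives $\sum_{t<n}\rho(X_t)\le Cne^{-\varepsilon L/2}$, which tends to $0$. By (10), $\mathbb P_x^p[T>n]\ge1/4$ for large $p$. The bound follows from $\tau_p\ge T$.

*Lower bound for $v<0$.* By Lemma 3(c) and $\kappa<\nu$,

$$\sum_{t<n}\mathbb E_xw_\ell(X_t)=n\int_0^1\mathcal O_n(\ell s^{-1/\nu})\,ds\le C_x\,n\,\ell^\kappa.$$

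For $n\ge1$, Lemma 5 then gives

$$\sum_{t<n}\mathbb E_x\big[\rho(X_t);\,h(X_t)\ge\ell\big]\le C_x\sum_{j\ge0}\gamma^j(n+j)\ell^\kappa\le C_x\,n\,\ell^\kappa.$$

Lemma 3(c) also gives $\mathbb P_x[T\le n]\le C_xn\ell^\kappa$. By (10), $\mathbb P_x^p[T>n]\ge1-C_xn\ell^\kappa$. Taking $n$ to be a small multiple of $\ell^{-\kappa}=\Phi(L)$ completes the proof. ∎

### B.4 Proof of Theorem 4

We include $\pi^\star$ as the case $\ell=0$, $Z_p=Z$. The density at $x$ is proportional to $Q(a)=e^{r(x,a)/\alpha}Z_p(x')^\gamma$. By Lemmas 1(c) and 4(a),

$$\sup_aQ(a)\ge ch^{\gamma N},\qquad Q(a)\le C\max(h',\ell)^{\gamma N}.$$

Hence there is $c_1>0$ such that every modal action satisfies $h'\ge c_1h$, provided that $h\ge\eta$ and $\ell<c_1\eta$.

If also $h\le h_0$, then Theorem 1, Lemma 5, (A2) and (A3) give, for a modal action,

$$\lambda^{-\gamma N/2}\le\frac{Q(a)}{Q(a_*(x))}\le\Big(\frac{h'}{\lambda h}\Big)^{\gamma N}\big(1+Ch^\delta+C(\ell/h)^\varepsilon\big).$$

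For sufficiently small constants $h_1,c>0$, it follows that $h'\ge\lambda^{1/4}h$ whenever $\eta\le h\le h_1$ and $\ell\le c\eta$. For $h\ge h_1$, we have $h'\ge c_1h_1$. With $\eta_0=\lambda^{-1/4}c_1h_1$, both cases give $h'\ge\lambda^{1/4}\eta$.

Finally, $h'$ is Lipschitz in the action. After decreasing $c$, a perturbation of size $c\eta$ changes it by at most $(\lambda^{1/4}-1)\eta$. ∎
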